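# Divergences between Gaussian Mixtures in Polynomial Time via Split Leverage Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of multiple importance sampling is governed by the Rényi divergence between two mixtures. No formula for it is known even for Gaussian components, so algorithms use upper bounds that can be arbitrarily loose. In this paper, we show that the divergence itself can be approximated efficiently. For Gaussian mixtures with a common covariance and means at bounded distance, we give a fully polynomial randomized approximation scheme for the Kullback–Leibler, Hellinger, χ² and Rényi divergences. Its cost is polynomial in both the dimension and the number of components, and its error is relative, however small the divergence is. For arbitrary means and unequal covariances, we approximate the exponentiated Rényi divergence of order $\alpha>1$ in polynomial time whenever the ratio of target to behavioral variances is below $\alpha/(\alpha-1)$. Finally, we prove that both covariance conditions are sharp. The first problem is NP-hard once the variances may differ by an exponentially small amount, and the second is NP-hard at every fixed ratio above $\alpha/(\alpha-1)$.

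## 1 Introduction

Multiple importance sampling (Veach and Guibas 1995) lets a learning agent evaluate new behavior with data collected under many old ones. How far this evaluation can be trusted is measured by a Rényi divergence from the mixture of the behavioral distributions (Metelli et al. 2018; Papini et al. 2019). In lifelong reinforcement learning the target is a mixture too. The POLIS algorithm of Liotet et al. (2022) compares a mixture of future Gaussian hyper-policies with a mixture of past ones, and their divergence determines how much non-stationarity the agent can afford.

Lacking a way to evaluate this divergence, Liotet et al. derive six upper bounds and select one experimentally. The same obstacle has long been known for the Kullback–Leibler (KL) divergence between Gaussian mixtures (Hershey and Olsen 2007). Plain Monte Carlo does not remove it, for two reasons. A Rényi divergence can be dominated by regions that neither mixture is likely to visit. Moreover, the components of two similar mixtures can cancel to high order, which leaves a divergence far below any affordable additive error.

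In this paper, we ask when the divergence between two high-dimensional Gaussian mixtures can be approximated to any accuracy in polynomial time. We first observe that no bound built from pairwise divergences can do this (Section 3).

Our main result is a relative-error approximation scheme for mixtures with a common covariance and bounded means. It covers KL, Hellinger, χ², Jensen–Shannon and Rényi divergences. The estimator, which we call SLIS (Split Leverage Importance Sampling), evaluates the integrand at the sum of two independent leverage-score samples (Section 4.1). Its relative variance is at most quadratic in the number of components. The bound does not depend on the dimension, the weights or the amount of cancellation (Section 4.2).

We then treat arbitrary means and unequal covariances, and approximate the exponentiated Rényi divergence whenever all pairwise divergences are finite. This includes every instance that arises in POLIS (Section 4.3). Hardness results show that neither covariance condition can be relaxed (Section 4.4). We discuss earlier work in Section 5. All proofs are in Appendix A.

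## 2 Preliminaries

**Gaussian Mixtures** The target and behavioral mixtures on $\mathbb R^n$ are
$$
\Psi=\sum_{i=1}^L\zeta_iP_i,\qquad \Phi=\sum_{j=1}^K\mu_jQ_j,
$$
where $P_i=\mathcal N(m_i,\Sigma_i)$ and $Q_j=\mathcal N(m'_j,\Sigma'_j)$. The weights are positive and the covariances are positive definite. We identify distributions with their densities. All parameters are rational, and $N$ is their total bit length. The *variance ratio* is
$$
\kappa=\max_{i,j}\lambda_{\max}\big((\Sigma'_j)^{-1}\Sigma_i\big).
$$

If all $L+K$ components share a covariance $\Sigma$, we speak of *location mixtures*. Their *diameter* $M$ is the largest distance $\|\Sigma^{-1/2}(m-m')\|$ between two of the $L+K$ means.

**Divergences** For $\alpha>0$ with $\alpha\ne1$, the Rényi divergence and its exponential are
$$
D_\alpha(\Psi\|\Phi)=\frac1{\alpha-1}\log\int\Psi^\alpha\Phi^{1-\alpha},\qquad d_\alpha=e^{D_\alpha}.
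$$
$D_1$ is the KL divergence. Throughout, $\alpha$ is a fixed rational number.

We also consider $D_f(\Psi\|\Phi)=\int\Phi\,f(\Psi/\Phi)$. We call $f\in C^2(0,\infty)$ *$b$-regular* if $f(1)=f'(1)=0$, $f''>0$,
$$
|\log f''(t)-\log f''(t')|\le b\,|\log t-\log t'|\qquad\text{for all }t,t'>0,
$$
and $f$ can be evaluated to any number of bits in polynomial time.

The generator $f_\alpha$ with $f_\alpha''(t)=t^{\alpha-2}$ is $|\alpha-2|$-regular. Up to normalization, $\alpha=\frac12,1,2$ give the squared Hellinger distance, KL and χ². For $\alpha\neq1$,
$$
D_\alpha=\frac{1}{\alpha-1}\log\big(1+\alpha(\alpha-1)D_{f_\alpha}\big).\tag{1}
$$
The Jensen–Shannon generator has $f''(t)\propto1/(t(1+t))$ and is $2$-regular.

**Approximation** A fully polynomial randomized approximation scheme (FPRAS) returns a value within a factor $1\pm\epsilon$ of its target with probability at least $1-\delta$, in time $\mathrm{poly}(N,1/\epsilon,\log(1/\delta))$. A relative approximation of $d_\alpha$ is an additive approximation of $D_\alpha$. For similar mixtures, a relative approximation of $D_\alpha$ is much more demanding.

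## 3 The Mixture Divergence in Lifelong Policy Optimization

POLIS draws the policy parameters at time $t$ from a Gaussian hyper-policy $\nu(\cdot|t)$ whose covariance does not depend on $t$. At time $t_0$, it uses the last $K$ samples to evaluate the next $L$ steps. The relevant mixtures are given by
$$
P_i=\nu(\cdot|t_0+i),\quad\zeta_i\propto\gamma^{i-1},\qquad Q_j=\nu(\cdot|t_0+1-j),\quad\mu_j\propto\omega^{j-1},
$$
where $\gamma$ and $\omega$ are discount factors. For rewards bounded by $R_{\max}$ and $C_\gamma(k)=\sum_{t=0}^{k-1}\gamma^t$, Liotet et al. (2022, Section 4.3) bound the variance of their objective by
$$
2R_{\max}^2\big(C_\gamma(K)^2+C_\gamma(L)^2\,d_2(\Psi\|\Phi)\big).\tag{2}
$$
They then replace the divergence using
$$
d_2(\Psi\|\Phi)\le\Bigg(\sum_i\zeta_i\Big(\sum_j\frac{\mu_j}{d_2(P_i\|Q_j)}\Big)^{-1/2}\Bigg)^2 .
$$

Like their other five candidates, this bound is *pairwise*: it uses only the weights and the numbers $d_2(P_i\|Q_j)$. That information is insufficient even in one dimension.

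**Proposition 1.** *Let $\Psi=\mathcal N(0,1)$ and $\Phi=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$. Every valid pairwise upper bound on $D_2(\Psi\|\Phi)$ is at least $R^2$, whereas $D_2(\Psi\|\Phi)\le\min\{R^2/2,\;3R^4/4\}$.*

For large $R$, pairwise bounds overestimate $d_2$ by a factor of at least $e^{R^2/2}$. For small $R$, they overestimate $D_2$ by a factor of at least $4/(3R^2)$.

## 4 Approximating the Mixture Divergence

In this section, we construct the estimator for location mixtures (Section 4.1) and bound its variance (Section 4.2). We then turn to general covariances (Section 4.3) and to hardness (Section 4.4).

### 4.1 Split Leverage Estimation

Let $\Psi$ and $\Phi$ be location mixtures. After an affine change of variables, the covariance is $I$, and the distinct means are $v_1=0,v_2,\dots,v_J$, with $J\le L+K$ and $\|v_k\|\le M$. Let $p_0=\mathcal N(0,I)$, $\psi=\Psi/p_0$ and $\phi=\Phi/p_0$. Then
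$$
D_f(\Psi\|\Phi)=\mathbb E_{X\sim p_0}\big[g(X)^2w(X)\big],\qquad g=\psi-\phi,\qquad w=\frac{h(\psi/\phi)}{\phi},\tag{3}
$$
where $h(t)=f(t)/(t-1)^2$, extended continuously to $t=1$.

All the cancellation is in $g$, which belongs to the translation-invariant space
$$
\mathcal V=\mathrm{span}\{x\mapsto e^{v_k\cdot x}:k\le J\}.
$$
The weight $w$ has no such structure, and it cannot be treated as a bounded perturbation. Cancellation of order $k$ can move the mass of $g^2p_0$ to distance about $\sqrt k$ from the origin. Over that distance $\log w$ can vary by order $M\sqrt k$.

Let $\boldsymbol e(u)=(e^{v_k\cdot u})_{k\le J}$. Its Gram matrix under $\mathcal N(0,I/2)$ is $G_{kl}=e^{\|v_k+v_l\|^2/4}$, which is invertible because distinct exponentials are linearly independent. Define the *leverage function* and the *leverage distribution* by
$$
\ell(u)=\boldsymbol e(u)^\top G^{-1}\boldsymbol e(u),\qquad\Lambda(u)=\frac{\ell(u)}J\,\mathcal N(u;0,I/2).
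$$
Since $\ell$ has Gaussian mean $J$, $\Lambda$ is a probability density.

We split $X$ into two independent halves and importance-sample each of them from $\Lambda$. This gives the estimator
$$
Y=J^2\,\frac{g(U+U')^2\,w(U+U')}{\ell(U)\,\ell(U')},\qquad U,U'\sim\Lambda\text{ independent}.\tag{4}
$$
The proposal depends only on the means. The same samples therefore serve for any mixture weights and any $f$.

### 4.2 Variance Analysis

The next lemma is the core of the paper. It holds for any weight that changes moderately under a Gaussian displacement.

**Lemma 2.** *Let $g\in\mathcal V$, and let $w>0$ be measurable with $\mathcal I=\mathbb E_{X\sim p_0}[g(X)^2w(X)]<\infty$. Suppose that*
$$
\Gamma=\sup_x\;\mathbb E_{Z\sim p_0}\exp\Big(3\Big|\log\frac{w(x+Z)}{w(x)}\Big|\Big)<\infty .
$$
*Then the estimator (4) has mean $\mathcal I$ and second moment at most $J^2\,\Gamma^{4/3}\,\mathcal I^2$.*

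The proof combines two facts. First, when one half is frozen, $g$ as a function of the other half still lies in $\mathcal V$, so the leverage function controls it. Second, for Gaussian halves, $U-U'$ is independent of $U+U'$, and it remains so after any reweighting by a function of the sum. Hence $w(U+U')$ can be exchanged for either $w(2U)$ or $w(2U')$. In other words, the weight can always be moved onto the frozen half.

For the weight in (3), the cost of this exchange does not depend on the dimension.

**Lemma 3.** *If $f$ is $b$-regular, the weight in (3) satisfies $\Gamma^{4/3}\le3e^{6(2b+1)^2M^2}$.*

For χ², the case relevant to (2), the relative second moment is thus at most $3J^2e^{6M^2}$. The density $\Lambda$ is an explicit signed combination of $J^2$ spherical Gaussians, so it can be sampled without a Markov chain. The procedure is given in Algorithm 1.

> **Algorithm 1: SLIS**
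>
> **Input:** location mixtures $\Psi,\Phi$, a $b$-regular $f$, and $\epsilon,\delta\in(0,1)$.
>
> 1. List the distinct means. If each has the same total weight in $\Psi$ and in $\Phi$, return $0$.
> 2. Compute $G^{-1}$ and set $T=\lceil120\,J^2e^{6(2b+1)^2M^2}/\epsilon^2\rceil$.
> 3. Average $T$ independent copies of (4).
> 4. Repeat step 3 $O(\log(1/\delta))$ times and return the median.

**Theorem 4.** *Fix a $b$-regular $f$. For location mixtures of diameter $M$, SLIS returns $D_f(\Psi\|\Phi)$ within a factor $1\pm\epsilon$, with probability at least $1-\delta$, using*
$$
e^{O(M^2)}\,\mathrm{poly}\big(N,1/\epsilon,\log(1/\delta)\big)
$$
*bit operations. The same holds for $D_\alpha(\Psi\|\Phi)$ for every fixed $\alpha>0$. In particular, these divergences admit an FPRAS when $M=O(\sqrt{\log N})$, in any dimension and with any number of components.*

The quantity $e^{M^2}$ is exactly the largest $d_2$ between two components. The running time is therefore polynomial in a quantity that analyses of importance sampling commonly assume to be bounded. No separation of the means and no lower bound on the weights or on the divergence is required.

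### 4.3 General Means and Covariances

For $\alpha>1$, the divergence $D_\alpha(P_i\|Q_j)$ is finite exactly when $\alpha\Sigma_i^{-1}-(\alpha-1)(\Sigma_j')^{-1}\succ0$. So all pairwise divergences are finite if and only if $\kappa<\alpha/(\alpha-1)$. Although $\Phi$ can have many modes, this condition makes the integral a convex problem.

**Lemma 5.** *If $\alpha>1$ and $\kappa<\alpha/(\alpha-1)$, then $P_i^\alpha\Phi^{1-\alpha}$ is log-concave for every $i$.*

**Theorem 6.** *Fix $\alpha>1$. For all Gaussian mixtures with $\kappa<\alpha/(\alpha-1)$, one can compute $\widehat D$ such that $|\widehat D-D_\alpha(\Psi\|\Phi)|\le\epsilon$ with probability at least $1-\delta$, in time $\mathrm{poly}(N,1/\epsilon,\log(1/\delta))$.*

This is an FPRAS for $d_\alpha$, with the output written as a logarithm. The means are unrestricted, and $\kappa$ may be exponentially close to the threshold.

In POLIS we have $\kappa=1$. With high probability, $e^{\widehat D+\epsilon}$ then lies between $d_2$ and $e^{2\epsilon}d_2$. Substituting it in (2) gives a valid variance bound that loses at most a factor $e^{2\epsilon}$.

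### 4.4 Hardness

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the covariance conditions of Theorems 4 and 6 cannot be relaxed.

**Theorem 7.**

*(a) Fix $\alpha>1$ and a rational $\kappa_0>\alpha/(\alpha-1)$. It is NP-hard to distinguish $D_\alpha(\Psi\|\Phi)\le2^{-n}$ from $D_\alpha(\Psi\|\Phi)\ge n$, even if every component other than $\mathcal N(0,I/\kappa_0)$ has covariance $I$.*

*(b) Fix a $b$-regular $f$. It is NP-hard to approximate $D_f(\Psi\|\Phi)$ within a factor $2^n$, even if all components are spherical, with variances in $[1-2^{-n},1]$ and means at mutual distance at most $1$. The same holds for $D_\alpha$ for every fixed $\alpha>0$.*

For the divergence $d_2$ of importance sampling, the transition from polynomial time to NP-hardness thus occurs at variance ratio exactly $2$.

## 5 Related Works

Hershey and Olsen (2007) study Monte Carlo and variational approximations of the KL divergence between Gaussian mixtures. Papini et al. (2019) give variational bounds for Rényi divergences, which Liotet et al. (2022) develop further. Nielsen and Sun (2016) give certified bounds for univariate mixtures. To our knowledge, no earlier work gives a relative approximation scheme for these divergences that is polynomial in both the dimension and the number of components.

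Relative approximation is better understood for the total variation distance. Schemes are known for product distributions (Feng et al. 2023), single Gaussians (Bhattacharyya, Feng, and Srivastava 2025), and mixtures of a constant number of discrete product distributions (Feng et al. 2026). Closest to our work, Bhattacharyya et al. (2026) allow arbitrarily many discrete product components. They use Lewis-weight coresets and combine two coresets across a bilinear map, an idea related to our two halves. Their argument needs the integrand to be the absolute value of a linear form in the component densities. The weight $w$ in (3) breaks this structure, and Theorem 7(b) shows that the obstruction is real for general product components. Handling $w$ is the new step in Lemma 2.

Bounded location mixtures are a standard statistical model, and several works compare divergences on them (Doss et al. 2023; Jia, Polyanskiy, and Wu 2023). Lee and Ma (2026) prove that KL, χ² and the squared Hellinger distance are equivalent up to factors that depend only on the radius. Jung and Gao (2026) determine the sharp relation between the Hellinger and total variation distances. Such comparisons do not determine a divergence within a factor $1\pm\epsilon$.

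Several of our tools are classical. Sampling by leverage, or by the Christoffel function, is used in integration and regression (Langberg and Schulman 2010; Cohen and Migliorati 2017), including for sums of exponentials (Chen and Price 2019). Theorem 6 combines Lemma 5 with convex volume estimation (Dyer, Frieze, and Kannan 1991) and the union-sampling idea of Karp and Luby (1983). Our reductions encode norm maximization over a polytope, a known hard problem (Bodlaender et al. 1990).

## 6 Conclusion

In this paper, we showed that the mixture divergence behind multiple importance sampling can be approximated to any accuracy in polynomial time. Bounded location mixtures admit relative approximation of KL, Hellinger, χ² and Rényi divergences. General Gaussian mixtures admit relative approximation of $d_\alpha$ below variance ratio $\alpha/(\alpha-1)$. Both covariance conditions are sharp.

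We have not shown that the factor $e^{O(M^2)}$ in Theorem 4 is necessary. Relative approximation of a very small divergence between location mixtures of unbounded diameter remains open. Our results also concern evaluation only, and the effect of these estimators on policy optimization is left to future work.

## A Proofs and Derivations

### A.1 Proof of Proposition 1

Moving the mean $-R$ to $R$ changes neither the weights nor the pairwise divergences, and it makes $D_2$ equal to $R^2$. This proves the first claim.

For the original mixture, $d_2=e^{R^2/2}\,\mathbb E[1/\cosh(RX)]$ with $X\sim\mathcal N(0,1)$. The expectation is at most $1$. It is also at most $1-R^2/2+3R^4/4$, because
$$
\frac1{\cosh t}\le\frac1{1+t^2/2}\le1-\frac{t^2}2+\frac{t^4}4.
$$
Taking logarithms and using $\log(1+y)\le y$ proves the second claim. ∎

### A.2 Proof of Lemma 2

We may assume $g\not\equiv0$. In this proof, $\mathbb E$ refers to independent $U,U'\sim\mathcal N(0,I/2)$, and $\mathbb E_\Lambda$ refers to independent draws from $\Lambda$.

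Under $\mathbb E$, the vectors $X=U+U'$ and $Z=U-U'$ are independent standard Gaussians. Write
$$
S=g(X)^2,\qquad W=w(X),\qquad W_+=w(2U),\qquad W_-=w(2U').
$$
A change of measure gives $\mathbb E_\Lambda Y=\mathbb E[SW]=\mathcal I$ and
$$
\mathbb E_\Lambda Y^2=J^2\,\mathbb E\Big[\frac{S^2W^2}{\ell(U)\ell(U')}\Big].\tag{5}
$$

**Moving the weight.** Let $r_\pm=W_\pm/W=w(X\pm Z)/w(X)$. Conditionally on $X$, each of $r_+^{3},r_+^{-3},r_-^{3},r_-^{-3}$ has mean at most $\Gamma$. Since $SW$ is a function of $X$, the conditional Hölder inequality gives
$$
A:=\mathbb E[SW_+]=\mathbb E[SW\,r_+]\le\Gamma^{1/3}\mathcal I,\tag{6}
$$
$$
\mathbb E\big[SW\,r_+^{-1}r_-^{2}\big]\le\Gamma\mathcal I,\qquad\mathbb E\big[SW\,r_+^{-1}r_-^{-2}\big]\le\Gamma\mathcal I.\tag{7}
$$

**Using the leverage twice.** For $F=c^\top\boldsymbol e\in\mathcal V$, the Cauchy–Schwarz inequality gives
$$
F(u)^2\le\ell(u)\,c^\top Gc=\ell(u)\,\mathbb E[F(U)^2].
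$$
Define the positive functions
$$
H(u')=\mathbb E\big[g(U+u')^2\big],\qquad B(u')=\mathbb E\big[g(U+u')^2w(2U)\big].
$$
Every translate of $g$ lies in $\mathcal V$. Therefore, for all $u,u'$,
$$
g(u+u')^2\le\ell(u)H(u'),\qquad g(u+u')^2\le\ell(u')H(u).
$$
Multiply the second inequality by $w(2u)$ and average over $u\sim\mathcal N(0,I/2)$. Since $\mathbb E[H(U)w(2U)]=A$, we get $B(u')\le\ell(u')A$. Together with the first inequality, this yields
$$
\frac{S}{\ell(U)\ell(U')}\le\frac{H(U')}{\ell(U')}\le A\,\frac{H(U')}{B(U')}.\tag{8}
$$

**Combining the bounds.** Abbreviate $H=H(U')=\mathbb E[S\,|\,U']$ and $B=B(U')=\mathbb E[SW_+\,|\,U']$. By (5), (8) and the Cauchy–Schwarz inequality,
$$
\mathbb E_\Lambda Y^2\le J^2A\;\mathbb E\Big[SW^2\frac HB\Big]\le J^2A\;\mathbb E\Big[\frac{SW^4}{W_+W_-^2}\Big]^{1/2}\,\mathbb E\Big[SW_+W_-^2\frac{H^2}{B^2}\Big]^{1/2}.
$$
The first expectation on the right equals $\mathbb E[SWr_+^{-1}r_-^{-2}]$, which is at most $\Gamma\mathcal I$ by (7).

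In the second, $W_-$, $H$ and $B$ are functions of $U'$, so it equals $\mathbb E[W_-^2H^2/B]$. The conditional Cauchy–Schwarz inequality gives $H^2\le B\,\mathbb E[S/W_+\,|\,U']$. Hence the second expectation is at most
$$
\mathbb E[SW_-^2/W_+]=\mathbb E[SWr_+^{-1}r_-^2]\le\Gamma\mathcal I.
$$
Using (6), we conclude that $\mathbb E_\Lambda Y^2\le J^2\Gamma^{4/3}\mathcal I^2$. ∎

### A.3 Proof of Lemma 3

Taylor's formula gives $h(t)=\int_0^1(1-s)f''(1-s+st)\,ds$. The function $\log(1-s+st)$ is $1$-Lipschitz in $\log t$, so $\log h$ is $b$-Lipschitz in $\log t$.

Fix $x$, and put $\rho_\psi=\psi(x+Z)/\psi(x)$ and $\rho_\phi=\phi(x+Z)/\phi(x)$. Then
$$
\Big|\log\frac{w(x+Z)}{w(x)}\Big|\le b\,|\log\rho_\psi|+(b+1)\,|\log\rho_\phi|.
$$
Each $\rho\in\{\rho_\psi,\rho_\phi\}$ is a convex combination of the variables $e^{v_k\cdot Z}$, with coefficients that depend only on $x$. Let $q=3(2b+1)$. Both $t^q$ and $t^{-q}$ are convex, so Jensen's inequality gives
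$$
\mathbb E\,e^{q|\log\rho|}\le\mathbb E\rho^q+\mathbb E\rho^{-q}\le2e^{q^2M^2/2}.
$$
Convexity of the exponential, with coefficients $b/(2b+1)$ and $(b+1)/(2b+1)$, now gives $\Gamma\le2e^{q^2M^2/2}$. Raising this to the power $4/3$ proves the lemma. ∎

### A.4 Proof of Theorem 4

Step 1 of the algorithm detects the case $g\equiv0$ exactly. Otherwise, let $\mathcal I=D_f(\Psi\|\Phi)>0$. By Jensen's inequality,
$$
\mathbb E_{p_0}\psi^q\le e^{q^2M^2}\quad\text{and}\quad\mathbb E_{p_0}\phi^q\le e^{q^2M^2}\qquad\text{for }|q|\ge1.\tag{9}
$$
Since $h$ and $1/h$ grow at most polynomially in $t$ and $1/t$, it follows that $\mathcal I<\infty$ and $\mathbb E_{p_0}[g^2/w]\le e^{O(1+M^2)}$.

By Lemmas 2 and 3 and Chebyshev's inequality, the average in step 3 is within $\epsilon\mathcal I/2$ of $\mathcal I$ with probability at least $9/10$. It remains to implement this step in finite precision. Below, "poly" denotes a polynomial in $N$, $M$ and $\log(1/\epsilon)$.

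**Conditioning.** Let $s\in\{1/2,1\}$, $c\in\mathbb R^J$ and $\tilde c_k=c_ke^{s\|v_k\|^2/2}$. Then
$$
E^2:=\mathbb E_{\mathcal N(0,sI)}\big[(c^\top\boldsymbol e)^2\big]=\sum_{k,l}\tilde c_k\tilde c_l\,e^{s\,v_k\cdot v_l}=\sum_{t\ge0}\frac{s^t}{t!}\Big\|\sum_k\tilde c_kv_k^{\otimes t}\Big\|^2 .
$$
So each tensor in this sum of order $t<J$ has norm at most $(2J)^{J/2}E$. Fix $k$, and let
$$
\pi(v)=\prod_{l\ne k}\frac{(v_k-v_l)\cdot(v-v_l)}{\|v_k-v_l\|}.
$$
Expanding this product gives
$$
|\tilde c_k|\prod_{l\ne k}\|v_k-v_l\|=\Big|\sum_l\tilde c_l\,\pi(v_l)\Big|\le(1+M)^{J-1}(2J)^{J/2}E.
$$
Each $\|v_k-v_l\|^2$ is a positive rational of polynomial length. Hence $E\ge2^{-\mathrm{poly}}\max_k|c_k|$.

Taking $s=1/2$ shows that $\|G^{-1}\|\le2^{\mathrm{poly}}$. Some coefficient of $g$ has magnitude at least $2^{-\mathrm{poly}}$, so taking $s=1$ shows that $\mathbb E_{p_0}g^2\ge2^{-\mathrm{poly}}$. By the Cauchy–Schwarz inequality,
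$$
\mathcal I\ge\frac{(\mathbb E_{p_0}g^2)^2}{\mathbb E_{p_0}[g^2/w]}\ge2^{-\mathrm{poly}}.
$$

**Discretization.** We have
$$
\Lambda=\frac1J\sum_{k,l}(G^{-1})_{kl}\,G_{kl}\;\mathcal N\Big(\frac{v_k+v_l}2,\frac I2\Big),\tag{10}
$$
with coefficients of magnitude at most $2^{\mathrm{poly}}$. Thus a centered cube of side poly carries all but $1/(100T)$ of the mass of $\Lambda$.

Since $1\in\mathcal V$, we have $\ell\ge1$. When $U$ and $U'$ lie in the cube, $\psi(U+U')$ and $\phi(U+U')$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Also $f$ and $f'$ grow at most polynomially in $t$ and $1/t$. So $Y=J^2\phi f(\psi/\phi)/(\ell(U)\ell(U'))$ is $2^{\mathrm{poly}}$-Lipschitz there.

Divide the cube into $2^D$ cells of side $2^{-\mathrm{poly}}$, where $D=\mathrm{poly}$. For a fine enough mesh, evaluating $Y$ at the cell centers to poly bits changes it by at most $\epsilon\mathcal I/2$.

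**Sampling.** By (10), the mass of an axis-parallel box is a signed sum of $J^2$ products of one-dimensional Gaussian probabilities. It can be computed to absolute error $\xi$ in time polynomial in $N$, $M$ and $\log(1/\xi)$.

We select a cell by $D$ successive bisections. At a box of mass $m$, the branching probability is wrong by $O(\xi/m)$. Summing over all boxes, the total variation error is $O(2^D\xi)$. This is below $1/(100T)$ for some $\xi=2^{-\mathrm{poly}}$.

All $2T$ selected cells can therefore be coupled with exact samples, except with probability $1/25$. So step 3 has relative error at most $\epsilon$ with probability above $4/5$, and the median reduces the failure probability to $\delta$. Polynomial factors in $M$ are absorbed into $e^{O(M^2)}$.

**Rényi divergences.** The case $\alpha=1$ is $f=f_1$. For $\alpha>1$, the map (1) is increasing, concave and zero at zero, so it preserves relative error.

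For $\alpha<1$, put $y=\alpha(1-\alpha)D_{f_\alpha}$. Joint convexity of KL gives $D_\alpha\le D_1\le M^2/2$, so $1-y\ge e^{-M^2/2}$. Estimate $y$ with relative error $\epsilon e^{-M^2/2}/2$. This changes $-\log(1-y)$ by at most $\epsilon y\le-\epsilon\log(1-y)$. ∎

### A.5 Proofs of Lemma 5 and Theorem 6

Let $F_i=(\zeta_iP_i)^\alpha\Phi^{1-\alpha}=e^{-V_i}$. Then
$$
V_i=(\alpha-1)\log\sum_je^{q_{ij}},\qquad q_{ij}=\log(\mu_jQ_j)-\frac\alpha{\alpha-1}\log(\zeta_iP_i).
$$
Each $q_{ij}$ is a quadratic with Hessian $\frac{\alpha}{\alpha-1}\Sigma_i^{-1}-(\Sigma_j')^{-1}\succ0$. A log-sum-exp of convex functions is convex. This proves Lemma 5.

For Theorem 6, we use the following result (Dyer, Frieze, and Kannan 1991; Kannan, Lovász, and Simonovits 1997). Suppose a convex body is given by a weak membership oracle, an inner ball and an outer ball. Then its volume can be estimated within a factor $1\pm\eta$ with probability $1-\delta$. One can also draw a point, to any prescribed precision, from a law within total variation $\eta$ of the uniform one. The time is polynomial in the dimension, $1/\eta$, $\log(1/\delta)$ and the bit lengths involved.

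**Integrating and sampling $F_i$.** The Hessians above are positive definite rational matrices of polynomial length. Hence $V_i$ is $2^{-\mathrm{poly}(N)}$-strongly convex, and $\|\nabla V_i(x)\|\le2^{\mathrm{poly}(N)}(1+\|x\|)$. It can be evaluated to any number of bits in polynomial time. The ellipsoid method therefore finds $x_0$ and $V_0$ with
$$
V_0\le\min V_i\le V_i(x_0)\le V_0+1.
$$

Let $X$ have density $F_i/\int F_i$, and let $E$ be an independent standard exponential variable. The variable $V_i(X)-\min V_i+E$ has density proportional to $e^{-s}\,\mathrm{vol}\{V_i\le\min V_i+s\}$. By convexity, this volume divided by $s^n$ is nonincreasing in $s$. So the variable is stochastically dominated by a $\mathrm{Gamma}(n+1)$ variable. In particular, $t(x)=V_i(x)-V_0$ satisfies $\mathbb E\,t(X)^2\le(n+3)^2$.

For $k=\lceil(n+3)^2/\eta\rceil$, consider the convex body
$$
\mathcal C=\{(x,y)\in\mathbb R^{n+k}:t(x)+k\|y\|_\infty\le k\}.
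$$
Its section at $x$ has volume $2^k(1-t(x)/k)_+^k$. For all $t\ge0$,
$$
e^{-t}(1-t^2/k)\le(1-t/k)_+^k\le e^{-t}.
$$
Thus $2^{-k}e^{-V_0}\mathrm{vol}(\mathcal C)$ lies between $(1-\eta)\int F_i$ and $\int F_i$. Moreover, the $x$-marginal of the uniform law on $\mathcal C$ is within total variation $\eta$ of $F_i/\int F_i$.

The gradient bound and strong convexity give inner and outer balls around $(x_0,0)$ of polynomial bit length. So we can integrate and sample each $F_i$ in polynomial time.

**Combining the components.** Define
$$
\varrho(x)=\frac{\Psi(x)^\alpha}{\sum_i(\zeta_iP_i(x))^\alpha}\in[1,L^{\alpha-1}].
$$
Then
$$
d_\alpha(\Psi\|\Phi)^{\alpha-1}=\sum_i\Big(\int F_i\Big)\;\mathbb E_{X\sim F_i/\int F_i}[\varrho(X)].
$$
Take $\eta$ to be a small multiple of $\epsilon L^{1-\alpha}$. By Hoeffding's inequality, $O(L^{2\alpha-2}\epsilon^{-2}\log(2L/\delta))$ samples estimate each expectation with relative error $O(\epsilon)$. The function $\log\varrho$ is $2^{\mathrm{poly}}$-Lipschitz on the outer ball, so polynomially many bits suffice.

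All terms are positive, so the sum also has relative error $O(\epsilon)$. Carrying out the sum in logarithmic form and rescaling $\epsilon$ proves the theorem. ∎

### A.6 Proof of Theorem 7

We reduce from 3-SAT with three distinct variables per clause and a large even number $n$ of variables. Let $\mathcal A$ consist of the signed coordinate vectors $\pm e_k$ and, for each clause, minus the sum of the signed coordinate vectors of its literals. Then $|\mathcal A|=O(n^3)$, and $\|a\|\le\sqrt3$ for $a\in\mathcal A$. Put
$$
s(x)=\max_{a\in\mathcal A}a\cdot x\;\ge\;\|x\|_\infty.
$$
We use two facts.

- If the formula is satisfiable, a satisfying assignment $\sigma\in\{\pm1\}^n$ has $s(\sigma)=1$.
- If it is unsatisfiable, then $\|x\|^2\le(n-2)\,s(x)^2$ for all $x$.

To prove the second fact, let $s(x)=1$. The signs of $x$, with ties broken arbitrarily, falsify some clause. Its three literal values are nonpositive and sum to at least $-1$, so their squares sum to at most $1$. The other coordinates contribute at most $n-3$.

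**Part (a).** Let $\theta=n^2$, $R=n^6$ and $c=((\alpha-1)(\kappa_0-1)-1)/2$. The assumption on $\kappa_0$ says exactly that $c>0$.

For each $a\in\mathcal A$, choose a rational $u_a=\beta_a\exp(R^2\|a\|^2/2-R\theta)$ of polynomial length, with $\beta_a\in[1,2]$. Set $u=1+\sum_au_a$ and
$$
\Phi=\frac1u\Big(\mathcal N(0,I/\kappa_0)+\sum_au_a\,\mathcal N(Ra,I)\Big).
$$
Then $\|p_0/\Phi\|_{L^\alpha(\Phi)}^\alpha=u^{\alpha-1}\mathcal J$, where
$$
\mathcal J=\int p_0(x)\Big[\kappa_0^{n/2}e^{-(\kappa_0-1)\|x\|^2/2}+\sum_a\beta_ae^{R(a\cdot x-\theta)}\Big]^{1-\alpha}dx.
$$

Suppose the formula is unsatisfiable. On $\{s>\theta\}$ the bracket is at least $1$, so this set contributes at most $1$. On $\{s\le\theta\}\subseteq[-\theta,\theta]^n$, the integrand is at most $e^{c\|x\|^2}\le e^{c(n-2)\theta^2}$. Hence
$$
\log\mathcal J\le cn^5-2cn^4+O(n\log n).
$$

Suppose instead that $\sigma$ satisfies the formula. On the unit cube $\{x:\sigma_kx_k\in[\theta-4,\theta-3]\text{ for all }k\}$, we have $s(x)\le\theta-1$. There the sum in the bracket is at most $2|\mathcal A|e^{-R}$, which is smaller than the first term. Hence
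$$
\log\mathcal J\ge cn(\theta-4)^2-O(n)=cn^5-O(n^3).
$$

Choose a rational $\eta\in(0,1)$ within a factor $2$ of $(u^{\alpha-1}e^{cn^5-cn^4})^{-1/\alpha}$, and let $\Psi=(1-\eta)\Phi+\eta p_0$. The number $y=\eta\|p_0/\Phi\|_{L^\alpha(\Phi)}$ is at most $e^{-\Omega(n^4)}$ in the unsatisfiable case and at least $e^{\Omega(n^4)}$ in the satisfiable case. Finally,
$$
y\le\|\Psi/\Phi\|_{L^\alpha(\Phi)}\le1+y,\qquad D_\alpha(\Psi\|\Phi)=\frac\alpha{\alpha-1}\log\|\Psi/\Phi\|_{L^\alpha(\Phi)}.
$$
This proves (a).

**Part (b).** Let $k=n^6$, and write $\mathfrak m_j=\mathbb E_{p_0}\|X\|^{2j}=n(n+2)\cdots(n+2j-2)$. Choose a rational $\tau=2^{-\mathrm{poly}(n)}$ such that $2k\tau\le2^{-n}$ and $k\tau\sqrt{\mathfrak m_{2k+2}}\le1$. Define
$$
g(x)=\big(1-e^{-\tau\|x\|^2}\big)^k-\mathbb E_{p_0}\big(1-e^{-\tau\|X\|^2}\big)^k .
$$
Then $|g|\le1$. The binomial expansion gives $g\,p_0=\sum_{t=0}^kc_t\,\mathcal N\big(0,\frac{I}{1+2t\tau}\big)$, where $|c_t|\le2^k$ and $\sum_tc_t=0$. The $c_t$ are rational because $n$ is even. Set
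$$
\Phi=\frac1{2|\mathcal A|}\sum_{a\in\mathcal A}\mathcal N(a/4,I)+\frac1{2(k+1)}\sum_{t=0}^k\mathcal N\Big(0,\frac I{1+2t\tau}\Big),\qquad\Psi=\Phi+\eta\,g\,p_0,
$$
with $\eta=(6|\mathcal A|(k+1)2^k)^{-1}$. Both are mixtures with positive weights and polynomial length, and their means and variances are as stated. Directly from the densities,
$$
\frac{e^{s(x)/4}}{3|\mathcal A|}\le\frac{\Phi(x)}{p_0(x)}\le2e^{s(x)/4}.
$$
Thus $\Psi/\Phi\in[\frac12,\frac32]$. It follows that $D_f$, and likewise $D_\alpha$, is within a constant factor of the χ² divergence. It is therefore within a factor $O(n^3)$ of $\eta^2\|g\|_*^2$, where
$$
\|F\|_*^2=\mathbb E_{p_0}\big[F(X)^2e^{-s(X)/4}\big]\le\mathbb E_{p_0}\big[F(X)^2\big].
$$

For $y\ge0$ we have $0\le y^k-(1-e^{-y})^k\le ky^{k+1}$. By the choice of $\tau$, the functions $\tau^{-k}g$ and $\|x\|^{2k}$ are then at distance at most $2\mathfrak m_k$ in the norm $\|\cdot\|_*$.

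In polar coordinates, the squared norm of $\|x\|^{2k}$ is $\mathfrak m_{2k}E_*$, where
$$
E_*=\mathbb E\,e^{-r\,s(\Theta)/4}.
$$
Here $\Theta$ is uniform on the unit sphere, and $r$ is independent of it with the chi distribution on $n+4k$ degrees of freedom. By Gaussian concentration, $r$ is $1$-subgaussian around its mean $2n^3+O(1)$.

Jensen's inequality gives $E_*\ge e^{-O(n^3)}$, whereas $\mathfrak m_k^2/\mathfrak m_{2k}\le(2/3)^k$. The error $2\mathfrak m_k$ is therefore negligible, and
$$
\|g\|_*^2=(1+o(1))\,\tau^{2k}\,\mathfrak m_{2k}\,E_* .
$$

If the formula is unsatisfiable, then $s(\Theta)\ge(n-2)^{-1/2}\ge n^{-1/2}+n^{-3/2}$. So
$$
\log E_*\le-\tfrac12n^{5/2}-\tfrac12n^{3/2}+O(1).
$$
If $\sigma$ satisfies the formula, restrict to the event that $\|\Theta-\sigma/\sqrt n\|\le n^{-3}$ and $r\le\mathbb Er+2$. This event has probability $e^{-O(n\log n)}$, and $s$ is $\sqrt3$-Lipschitz. So
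$$
\log E_*\ge-\tfrac12n^{5/2}-O(n\log n).
$$

After dividing by the known number $\eta^2\tau^{2k}\mathfrak m_{2k}$, the divergences in the two cases are separated by a factor $\exp(\frac12n^{3/2}-O(n\log n))$. This exceeds $4^n$ for large $n$, so an approximation within a factor $2^n$ decides satisfiability. ∎
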